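# Exact Bayes risk of Gaussian graphical models: Optimal graph learning from a linear number of samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest error with which a Gaussian graphical model on $p$ nodes can be learned from $n\sim\delta p$ samples, when the edge weights are independent draws from a symmetric prior and have the same order as the sampling noise. Two scalar equations give the limiting mutual information, the optimal Kullback–Leibler and Frobenius risks, and the optimal edge detection error. An algorithm that uses a bounded number of eigendecompositions attains these risks to any fixed accuracy. The result holds at every sampling ratio $\delta$. It covers all symmetric priors with a finite fourth moment when the limiting condition number is at most 5. For any finite condition number, it covers those that are log-concave or have edge density below an absolute constant.

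## 1. Introduction

Learning a Gaussian graphical model means estimating a precision matrix. Given independent samples $X=(x_1,\dots,x_n)$ from $\mathcal N(0,\Sigma)$ on $\mathbb R^p$, we seek $\Theta=\Sigma^{-1}$, whose nonzero off-diagonal entries are the edges of the graph (Dempster, 1972). For graphs of small degree, consistent estimators and optimal rates are known (Ravikumar et al., 2011; Ren et al., 2015; Misra et al., 2020). These results do not identify the best error when consistent estimation is impossible.

We study this question in the model
$$\Theta=I+B,\qquad B_{ij}=\theta_{ij}/\sqrt p,\qquad \theta_{ij}\overset{\rm iid}{\sim}P\ \ (i<j),\qquad n/p\to\delta. \tag{1}$$
If $P$ has an atom at zero, the graph is an Erdős–Rényi graph of constant density. Each weight is comparable to the noise in one sample correlation, so (1) is the analogue of regression with linear sparsity.

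Exact Bayes risks are known for regression with Gaussian designs (Reeves & Pfister, 2019; Barbier et al., 2019). Li et al. (2024) treat rotationally invariant designs under a high-temperature condition. For matrices of growing rank, the sharp theory rests largely on rotational invariance, under which the optimal estimator only shrinks eigenvalues (Ledoit & Péché, 2011; Maillard et al., 2022; Pourkamali et al., 2024). Exact limits beyond rotational invariance are a recognized open direction, pursued mainly for matrix factorization (Semerjian, 2024; Barbier et al., 2025). To our knowledge, the Bayes risk of (1) has not been determined for any non-Gaussian $P$.

The difficulty is that the prior factorizes over entries, while the term $\det(\Theta)^{n/2}$ in the likelihood factorizes over eigenvalues. No independent random design separates the two, so the interpolation and conditioning arguments used in regression do not apply directly.

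**Contributions:** We reduce (1) to a system of two scalar equations. Provided that this system is uniquely solvable, we compute the Bayes risks over *all* estimators and attain them in polynomial time (Theorems 3.5 and 4.1). We prove unique solvability, for every $\delta$, for three classes of priors (Theorem 2.3). These classes therefore have no gap between statistical and computational limits.

Several ingredients adapt earlier ideas:

- The iteration and its potential have the form of expectation consistent inference and vector AMP (Opper & Winther, 2005; Reeves, 2017; Rangan et al., 2019).
- Optimality follows from an area argument, as in Méasson et al. (2008) and Deshpande et al. (2017).
- The iterates are tracked with graph matrices (Ahn et al., 2016). Related Gaussian and free limits appear in Jones & Pesenti (2024) and Potechin & Xu (2026). Speicher & Wendel (2024) analyze entrywise maps of orthogonally invariant matrices. We prove the version that we need.

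**Paper outline:** Section 2 defines the scalar system and gives conditions for its unique solvability. Section 3 presents the algorithm and proves its optimality. Section 4 applies the result to graph selection. The longer proofs are in the supplementary material.

## 2. Preliminaries

**Basic definitions:** For a symmetric matrix $A$, the matrix $f(A)$ is obtained by applying $f$ to the eigenvalues. We use the standard bound $\|f(A)-f(A')\|_F\le\mathrm{Lip}(f)\|A-A'\|_F$, which also holds in $L^2$ of a tracial noncommutative probability space. The quadratic Wasserstein distance is $W_2$. Constants $C$ do not depend on $p$.

**Problem statement:** The known prior $P$ is symmetric, has a finite fourth moment, and has variance $\kappa^2\in(0,1/4)$. The matrix $B$ in (1) is symmetric with zero diagonal, and $\|B\|_{\rm op}\to2\kappa$ (Bai & Yin, 1988). The limiting condition number of $I+B$ is $(1+2\kappa)/(1-2\kappa)$.

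To define the model for every $p$, fix $c\in(2\kappa,1)$ and clip the eigenvalues of $B$ to $[-c,c]$ before adding $I$. This changes nothing with probability tending to one. We write
$$N=\binom p2,\qquad S=\frac1p\sum_{k=1}^n x_kx_k^T=\Sigma^{1/2}M\Sigma^{1/2},$$
where $M$ is a Wishart matrix independent of $B$.

**The scalar channel:** Let $y=t\theta+\sqrt t\,g$, with $\theta\sim P$ and $g\sim\mathcal N(0,1)$ independent. Denote the posterior by $\nu_t(\cdot|y)$, its mean by $\eta_t(y)$, the mutual information by $\mathcal I(t)$, and the minimum mean squared error by $\mathrm{mmse}(t)$. Then
$$\mathcal I'(t)=\tfrac12\mathrm{mmse}(t),\qquad \mathrm{mmse}'(t)=-\mathbb E\big[\mathrm{Var}(\theta|y)^2\big]. \tag{2}$$
For vectors, the same identities hold with the traces of the posterior covariance and of its square (Guo et al., 2005; Payaró & Palomar, 2009). The next inequality is uniform in the prior.

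**Lemma 2.1.** *Let $t>0$, $V=\mathrm{Var}(g|y)=t\,\mathrm{Var}(\theta|y)$ and $e_0=\mathbb EV$. Then $\mathbb EV^2\le(8+11e_0-4e_0^2)/9$.*

*Proof.* View $s=\mathbb E[g|y]$ as a function of $\sqrt t\theta+g$. Then $s'=1-V$, $\mathbb E[g^2|y]=V+s^2$ and $\mathbb Es^2=1-e_0$. Both $s$ and $V$ have all moments. Gaussian integration by parts gives
$$\mathbb Es^4=\mathbb E[gs^3]=3\,\mathbb E[s^2(1-V)],\qquad \mathbb E[g^3s]=2\,\mathbb Es^2+\mathbb E[(V+s^2)(1-V)].$$
Substituting these identities, we obtain
$$0\le\mathbb E\,\mathrm{Var}(g^2+sg\,|\,y)=\mathbb E(g^2+sg)^2-\mathbb E(V+2s^2)^2=4+e_0-3\,\mathbb EV^2-\tfrac43\mathbb Es^4 .$$
Finally, use $\mathbb Es^4\ge(1-e_0)^2$. ∎

**The free channel:** Let $b,w,m$ be freely independent with respect to a trace $\tau$ (Nica & Speicher, 2006). Here $b$ and $w$ are centered semicircular elements of variances $\kappa^2$ and $1$. The element $m$ is free Poisson with rate $\delta$, which is the limit law of $M$. For $r\ge0$, put
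$$a=\kappa^{-2}+r,\qquad \sigma=(1+b)^{-1},\qquad \ell=rb+\sqrt r\,w-\sigma^{1/2}m\sigma^{1/2}.$$
The letter $a$ always has this meaning. Taking infima over continuous functions, define
$$\mathcal E(\delta,r)=\inf_{f_1}\tau\big[(b-f_1(\ell))^2\big],\qquad \mathcal K(\delta,r)=\inf_{f_2>0}\tau\big[\sigma f_2(\ell)-\log f_2(\ell)-\log\sigma-1\big].$$
These quantities depend on $P$ only through $\kappa$. We also set
$$T(\delta,r)=\frac1{\mathcal E(\delta,r)}-a,\qquad J(\delta,r)=\int_0^\delta\mathcal K(\delta',r)\,d\delta' .$$
Let $\zeta$ be the product of two classically independent variables with the law of $1+b$. Write $\mu_k=\mathbb E\zeta^{-k}$ and $\lambda_+=1+2\kappa$.

**Lemma 2.2.** *The following hold for $\delta,r\ge0$.*

*(a) $\mathcal E$ and $\mathcal K$ are continuous, $\mathcal E$ is nonincreasing in $\delta$, and $0\le\mathcal K\le C\mathcal E$ uniformly. The infima are attained by bounded Lipschitz functions $f_1,f_2$, with $\inf f_2>0$. The residual $b-f_1(\ell)$ is orthogonal to $1$, to $f_1(\ell)$ and to $rb+\sqrt r\,w$.*

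*(b) $\partial_rJ=\frac12(\mathcal E-1/a)$.*

*(c) $\delta\le T(\delta,r)\le\mu_1\delta$.*

*(d) For $r_1\le r_2$, we have $0\le T(\delta,r_2)-T(\delta,r_1)\le\int_{r_1}^{r_2}\Lambda\,dr$, where, with $t=T(\delta,r)$,*
$$\Lambda=\frac1{a+\delta/\lambda_+^2}\,\min\Big\{\mathbb E\frac{(\delta/\zeta-t)^2}{a+\delta/\zeta},\ \ t-\frac{\delta}{\lambda_+^2}\Big\}.$$

The proof is in Section A.1.

**Unique solvability of the scalar system:** Our analysis uses an auxiliary problem in which a fraction $u\in[0,1)$ of the weights is revealed. The original problem is $u=0$. The system is
$$t=T(\delta,r),\qquad r=\rho(u,t):=\frac1{(1-u)\,\mathrm{mmse}(t)}-t-\kappa^{-2}. \tag{3}$$
Comparison with the best linear estimator gives $\rho\ge0$. By (2) and Jensen's inequality, $\rho$ is nondecreasing in $t$, and it is clearly nondecreasing in $u$. We call $P$ *regular* if (3) has exactly one solution for every $\delta>0$ and $u\in[0,1)$.

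**Theorem 2.3.** *There is an absolute constant $\varepsilon_0>0$ such that each of the following conditions makes $P$ regular:*

*(i) $\kappa\le1/3$, that is, the limiting condition number is at most 5;*

*(ii) $P(\theta\ne0)\le\varepsilon_0$;*

*(iii) $P$ is log-concave.*

The proof is in Section A.2.

## 3. Two-step message passing method

The method alternates a spectral step with an entrywise step. Each step removes the part of its output that the other step could not treat as noise. Throughout, independent Bernoulli$(u)$ variables $\omega_{ij}$ mark the revealed weights.

**Two kinds of noise.** For a sequence $A=(A_p)$ of random matrices, set
$$\|A\|^2=\limsup_p\,p^{-1}\mathbb E\|A_p\|_F^2,$$
and identify sequences at distance zero. This space is complete. Indeed, if $\|A^{k+1}-A^k\|<2^{-k}$, then $A_p=A_p^{k(p)}$ is a limit when $k(p)\to\infty$ slowly enough.

**Lemma 3.1.** *On a suitable probability space, there are closed spaces $\mathcal F,\mathcal G$ of sequences of symmetric matrices with zero diagonal, with the following properties. The limit $\langle A,A'\rangle=\lim p^{-1}\mathbb E\,\mathrm{tr}(AA')$ exists on $\mathbb RI\oplus\mathcal F\oplus\mathcal G$, and this sum is orthogonal. The space $\mathcal F$ contains $B$ and a unit element orthogonal to $B$. Moreover:*

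*(a) Let $W\in\mathcal F$ be a unit element orthogonal to $B$, and let $L=rB+\sqrt r\,W-S$. For Lipschitz $f$ and $\varphi$, the sequences $f(L)$ and $\varphi(B)$ lie in $\mathrm{span}\{I,B,W\}\oplus\mathcal G$. Inner products among $f(L),\varphi(B),W$ equal those among $f(\ell),\varphi(b),w$.*

*(b) Let $G\in\mathcal G$ be a unit element. For a uniformly random pair $i\ne j$, the triple $(\theta_{ij},\omega_{ij},\sqrt p\,G_{ij})$ converges in $W_2$ to an independent triple $(\theta,\omega,g)$. Suppose that $h(\theta,\omega,g)$ is Lipschitz, and odd in $(\theta,g)$. Then the matrix with zero diagonal and entries $p^{-1/2}h(\theta_{ij},\omega_{ij},\sqrt p\,G_{ij})$ lies in $\mathbb E[hg]\,G+\mathcal F$.*

The proof is in Section A.3.

A *program* is a fixed finite sequence of operations starting from $I$ and $S$. The allowed operations are linear combinations, Lipschitz spectral functions, and maps $Y\mapsto\eta[Y]$ with $\eta$ odd and Lipschitz. Here $\eta[Y]$ has zero diagonal and
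$$\eta[Y]_{ij}=p^{-1/2}\big(\omega_{ij}\theta_{ij}+(1-\omega_{ij})\,\eta(\sqrt p\,Y_{ij})\big).$$
Let $\mathcal O$ be the closure of the set of program outputs. The operations are Lipschitz for $\|\cdot\|$, so they preserve $\mathcal O$. By the diagonal construction above, every element of $\mathcal O$ is represented by permutation-equivariant functions of $S$ and the revealed weights.

### 3.1. Spectral step

**Lemma 3.2.** *Suppose that $U=rB+\sqrt r\,W\in\mathcal O$, with $W$ as in Lemma 3.1(a). Let $E=\mathcal E(\delta,r)$, $t=T(\delta,r)$ and $Y=f_1(U-S)/E-U$. Then $Y\in\mathcal O$, and $Y=tB+\sqrt t\,G$ for a unit element $G\in\mathcal G$.*

*Proof.* By Lemma 3.1(a),
$$B-f_1(U-S)=c_0I+c_1B+c_2W+G_0,\qquad G_0\in\mathcal G,$$
and this element has squared norm $E$. The orthogonality relations of Lemma 2.2(a) give $c_0=0$, $c_1=E/\kappa^2$ and $c_2=-\sqrt r\,E$. When $r=0$, the last equality holds because $w$ is free from $(b,\ell)$. Hence $\|G_0\|^2=E-aE^2=tE^2$, and $Y=tB-G_0/E$. ∎

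### 3.2. Entrywise step

**Lemma 3.3.** *Suppose that $Y=tB+\sqrt t\,G\in\mathcal O$, with $t>0$ and $G\in\mathcal G$ a unit element. Let $E=(1-u)\,\mathrm{mmse}(t)$, $r=\rho(u,t)$, $F=\eta_t[Y]$ and $U=F/E-Y$. Then $F,U\in\mathcal O$ and $\|F-B\|^2=E$. Moreover, $U=rB+\sqrt r\,W$ for some $W$ as in Lemma 3.1(a).*

*Proof.* If $\eta_t$ is not Lipschitz, approximate it in $L^2$ of the law of $y$ by odd Lipschitz functions. By Lemma 3.1(b), the resulting matrices form a Cauchy sequence, and $F$ denotes their limit.

Let $h=\omega\theta+(1-\omega)\eta_t(y)$. The residual $\theta-h$ has second moment $E$ and is orthogonal to $h$ and to $y$. Thus $\mathbb E[hg]=\sqrt t\,E$, and Lemma 3.1(b) gives $U\in\mathcal F$. The same relations give
$$\|F\|^2=\langle F,B\rangle=\kappa^2-E,\qquad\langle F,Y\rangle=t\kappa^2 .$$
Since $1/E=\kappa^{-2}+r+t$, it follows that $\langle U,B\rangle=\kappa^2r$ and $\|U\|^2=\kappa^2r^2+r$. ∎

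### 3.3. The algorithm pseudocode

> **Algorithm 1** (*Spectral–entrywise message passing*)
>
> **Initialization:** Set $U_0=0$ and $r_0=0$.
>
> **for** $k=1$ **to** $k_{\max}$ **do**
> 1. Set $t_k=T(\delta,r_{k-1})$ and $Y_k=f_1(U_{k-1}-S)/\mathcal E(\delta,r_{k-1})-U_{k-1}$, with $f_1$ taken at $(\delta,r_{k-1})$.
> 2. Set $F_k=\eta_{t_k}[Y_k]$.
> 3. Set $r_k=\rho(u,t_k)$ and $U_k=F_k/\big((1-u)\,\mathrm{mmse}(t_k)\big)-Y_k$.
>
> **end for**
>
> **Output:** The estimate $I+F_k$ for Frobenius loss, the estimate $f_2(U_k-S)$ for Kullback–Leibler loss (with $f_2$ taken at $(\delta,r_k)$), and the edge posteriors $\nu_{t_k}(\cdot\,|\sqrt p\,(Y_k)_{ij})$.

Lemmas 3.2 and 3.3 apply inductively. Since $T$ and $\rho$ are continuous and nondecreasing, and $T\le\mu_1\delta$, the pair $(t_k,r_k)$ increases to a solution of (3).

Replacing each $\eta_{t_k}$ by a Lipschitz approximation, last round first, gives a program within any prescribed distance of the iterates. At fixed accuracy, its cost after forming $S$ is a bounded number of eigendecompositions and matrix products, and $O(p^2)$ evaluations of fixed scalar functions.

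### 3.4. Optimality analysis

From now on $P$ is regular, and $(t(\delta,u),r(\delta,u))$ denotes the solution of (3). It is nondecreasing in both arguments, because every $(t_k,r_k)$ is. It is continuous, by uniqueness and local boundedness.

**Lemma 3.4.** *Let $t=t(\delta,0)$ and $r=r(\delta,0)$. Then*
$$\int_0^\delta\mathcal K\big(\delta',r(\delta',0)\big)\,d\delta'=\int_0^1\mathcal I\big(t(\delta,u)\big)\,du=\Phi(\delta),$$
*where*
$$\Phi(\delta):=\mathcal I(t)+J(\delta,r)-\tfrac12\log\Big(1+\frac t{\kappa^{-2}+r}\Big).$$

*Proof.* Consider
$$\Psi(\delta,u,r,t)=(1-u)\,\mathcal I(t)+J(\delta,r)-\tfrac12\log(1+t/a).$$
By (2) and Lemma 2.2, $\Psi$ is continuously differentiable, with
$$2\partial_r\Psi=\mathcal E-\frac1{a+t},\qquad 2\partial_t\Psi=(1-u)\,\mathrm{mmse}(t)-\frac1{a+t}.$$
Both derivatives vanish on solutions of (3). The solution is continuous and monotone in each parameter, so the chain rule for continuous functions of bounded variation gives
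$$d\Psi=\mathcal K\,d\delta-\mathcal I(t)\,du$$
along it. At $\delta=u=0$ we have $\Psi=0$, which identifies the first integral. As $u\to1$, $t$ stays bounded and $r\to\infty$. Since $\mathcal K\le C/a$, we get $\Psi\to0$, which identifies the second. ∎

Let
$$R_p(n)=\inf_{\hat q}\,\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\big\|\,\hat q\big),$$
where $\hat q$ ranges over all density estimators based on $n$ samples, Gaussian or not.

**Theorem 3.5.** *Let $P$ be regular, let $n/p\to\delta\in(0,\infty)$, and let $(t,r)$ solve (3) with $u=0$. Then*
$$\frac{I(B;X)}N\to\Phi(\delta),\qquad \frac{R_p(n)}p\to\frac12\mathcal K(\delta,r),\qquad I(\theta_{12};X)\to\mathcal I(t).$$
*The Gaussian density with precision matrix $f_2(U_k-S)$ attains the second limit as $p\to\infty$ and then $k\to\infty$.*

*Proof.* We expand $I(B;X)$ in two ways, and bound each expansion with the algorithm.

*Expansion over samples.* The optimal $\hat q$ is the posterior predictive density. Therefore $R_p(j)=I(B;x_{j+1}|x_1,\dots,x_j)$, and
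$$I(B;X)=\sum_{j<n}R_p(j). \tag{4}$$
The terms are nonincreasing in $j$ and at most $Cp$. By Lemma 3.1(a), the risk of $f_2(U_k-S)$ is $\frac p2(\mathcal K(\delta,r_k)+o(1))$. Letting $k\to\infty$ gives
$$\limsup 2R_p(n)/p\le\mathcal K(\delta,r(\delta,0)). \tag{5}$$
This holds at every sampling ratio. The reverse Fatou lemma and Lemma 3.4 yield $\limsup I(B;X)/N\le\Phi(\delta)$.

*Expansion over edges.* Let $\mathcal D_u$ consist of $X$ and the revealed positions and weights, with the pair $\{1,2\}$ never revealed. The function $j_p(u)=I(\theta_{12};\mathcal D_u)$ is nondecreasing. Order the pairs by independent uniform labels and apply the chain rule. Independence of the weights and symmetry give
$$I(B;X)/N=\int_0^1j_p(u)\,du. \tag{6}$$

Run Algorithm 1 with parameter $u$, and condition on $\omega_{12}=0$. Then $y_k=\sqrt p\,(Y_k)_{12}$ is a function of $\mathcal D_u$. By Lemma 3.1(b) and equivariance, $(\theta_{12},y_k)$ converges in $W_2$ to the scalar channel at $t_k$.

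The function $\log\frac{d\nu_{t_k}(\cdot|y)}{dP}(\theta)$ is continuous and has at most quadratic growth. Indeed, the logarithm of its normalizer $\int e^{yx-t_kx^2/2}dP(x)$ lies between $-t_k\kappa^2/2$ and $y^2/(2t_k)$. Its expectation therefore tends to $\mathcal I(t_k)$, and
$$0\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\theta_{12}|\mathcal D_u)\,\big\|\,\nu_{t_k}(\cdot|y_k)\big)=j_p(u)-\mathcal I(t_k)+o(1). \tag{7}$$
Thus $\liminf j_p(u)\ge\mathcal I(t(\delta,u))$. Fatou's lemma and Lemma 3.4 yield $\liminf I(B;X)/N\ge\Phi(\delta)$. This proves the first limit.

*The remaining limits.* Fix $\epsilon>0$. By (4) and monotonicity,
$$\liminf 2R_p(n)/p\ge\big(\Phi(\delta+\epsilon)-\Phi(\delta)\big)/\epsilon .$$
As $\epsilon\to0$, the right side tends to $\mathcal K(\delta,r)$, which matches (5).

The integral of $j_p(u)-\mathcal I(t(\delta,u))$ tends to zero. So does the integral of its negative part, by dominated convergence. The difference therefore tends to zero in $L^1[0,1]$, and monotonicity gives
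$$\limsup j_p(0)\le\frac1\epsilon\int_0^\epsilon\mathcal I(t(\delta,u))\,du.$$
Letting $\epsilon\to0$ and using (7) proves the third limit. ∎

## 4. Application to graph selection

The last limit in Theorem 3.5 shows that the single number $y_k$ carries nearly all the information in the sample about $\theta_{12}$. This determines the optimal error for estimating the weights and for detecting the edges.

**Theorem 4.1.** *Under the assumptions of Theorem 3.5:*

*(i) $\lim_k\lim_p\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\theta_{12}|X)\,\|\,\nu_{t_k}(\cdot|y_k)\big)=0$.*

*(ii) $\inf_{\hat\Theta}p^{-1}\mathbb E\|\hat\Theta-\Theta\|_F^2\to\mathrm{mmse}(t)=1/(\kappa^{-2}+r+t)$.*

*(iii) The smallest expected fraction of pairs misclassified as edges or non-edges tends to $\mathbb E\min\{\nu_t(\{0\}|y),\,1-\nu_t(\{0\}|y)\}$.*

*Algorithm 1 attains (ii) and (iii) as $p\to\infty$ and then $k\to\infty$.*

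*Proof.* By (7) and Theorem 3.5, the inner limit in (i) is $\mathcal I(t)-\mathcal I(t_k)$, which tends to zero.

For (ii), Lemma 3.1(a) gives $\|\Theta-I-B\|=0$, so it suffices to estimate $\theta_{12}$. The upper bound is Lemma 3.3. For the lower bound, let $\theta^A$ denote $\theta_{12}$ clipped to $[-A,A]$. Then
$$\|\theta_{12}-\mathbb E[\theta_{12}|X]\|_2\ge\|\theta^A-\mathbb E[\theta^A|X]\|_2-\|\theta_{12}-\theta^A\|_2 .$$
By (i) and Pinsker's inequality, we may replace $\mathbb E[\theta^A|X]$ by the mean of $\theta^A$ under $\nu_{t_k}(\cdot|y_k)$, at a cost that vanishes as $p\to\infty$ and then $k\to\infty$. After this replacement, the first norm on the right converges to its value in the scalar channel. That value is at least $\mathrm{mmse}(t_k)^{1/2}-\|\theta_{12}-\theta^A\|_2$. Let $k\to\infty$ and then $A\to\infty$.

For (iii), the Bayes error is $\mathbb E\min\{\pi,1-\pi\}$, where $\pi=\mathbb P(\theta_{12}=0|X)$. Let $\hat\pi=\nu_{t_k}(\{0\}|y_k)$. By (i), $\mathbb E|\pi-\hat\pi|$ vanishes in the same iterated limit. The formula follows because $\nu_t(\{0\}|y)$ is bounded and continuous. Thresholding $\hat\pi$ at $1/2$ has excess error at most $2\,\mathbb E|\pi-\hat\pi|$. ∎

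**Remark 4.2 (Gain over eigenvalue shrinkage).** By Lemma 3.1(a), the best limiting Frobenius risk of a Lipschitz spectral function of $S$ is $\mathcal E(\delta,0)$. If $P$ is Gaussian, then $r=0$ and such shrinkage is optimal. Otherwise $\mathrm{mmse}(t)<1/(\kappa^{-2}+t)$, so $r>0$ and the Bayes risk is strictly smaller.

## 5. Conclusions

We have computed the Bayes risks of model (1) at every sampling ratio for all regular priors, and attained them in polynomial time. The two chain rules bound the mutual information from opposite sides, and the two bounds agree.

Theorem 2.3 does not cover priors that have $\kappa>1/3$, have edge density above $\varepsilon_0$, and are not log-concave. We did not optimize $\varepsilon_0$, and our proof gives a very small value. For these remaining priors, the theorems are conditional on uniqueness in (3). We do not know whether uniqueness can fail.

# Supplementary material

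## A. The proofs of technical statements

### A.1. The proof of Lemma 2.2

We realize the free channel as the limit of a rotationally invariant model. In this subsection, $\Theta$, $\Sigma$, $X$ and $S$ refer to that model.

Fix $0<\lambda_0<1-2\kappa$ and $\lambda_1>\lambda_+$. Choose a smooth convex function $\vartheta\ge0$ on $(\lambda_0,\lambda_1)$ that vanishes near $[1-2\kappa,1+2\kappa]$ and satisfies $(1+\vartheta'^2)e^{-\vartheta}\to0$ at both endpoints. A simple pole at each endpoint suffices. Set $\vartheta=\infty$ elsewhere.

Draw $\Theta$ from the density proportional to
$$\exp\Big(-\frac p{4\kappa^2}\|\Theta-I\|_F^2-\mathrm{tr}\,\vartheta(\Theta)\Big).$$
Its total variation distance to the law of $I+\kappa\,\mathrm{GOE}$ tends to zero, where the GOE has off-diagonal variance $1/p$. We observe $n$ samples $X$, and also $U=r(\Theta-I)+\sqrt r\,W$ with $W$ an independent GOE matrix. Put $L=U-S$.

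Use the coordinates $z=\sqrt{p/2}\,(\Theta-I)$, in dimension $N'=p(p+1)/2$. The posterior is $\pi_L\propto e^{-\mathcal V}$, where
$$\mathcal V(z)=\tfrac a2|z|^2-\sqrt{p/2}\,\langle z,L\rangle+\psi(z)+\beta(z),\qquad\psi=-\tfrac n2\log\det\Theta,\qquad\beta=\mathrm{tr}\,\vartheta(\Theta).$$
Both $\psi$ and $\beta$ are convex. The Hessian $H=\nabla^2\psi=\frac np\Sigma\otimes\Sigma$ acts on symmetric matrices, and its spectral distribution tends to the law of $\delta/\zeta$.

We use two consequences of strong log-concavity (Bakry et al., 2014):
$$\mathrm{Var}_{\pi_L}(F)\le\mathbb E_{\pi_L}\langle\nabla F,(a+H)^{-1}\nabla F\rangle,\qquad W_2(\pi_L,\pi_{L'})\le\|L-L'\|_F/a. \tag{8}$$
The first is the Brascamp–Lieb inequality. The second, with the Frobenius metric on $\Theta$, follows from the Talagrand and log-Sobolev inequalities.

**Step 1: Part (a).** Let $E_p$ be the Bayes risk for the loss $\|\hat\Theta-\Theta\|_F^2/(p+1)$. Let $K_p$ be the Bayes risk for the loss $p^{-1}[\mathrm{tr}(\Sigma\hat\Theta)-\log\det(\Sigma\hat\Theta)-p]$. The optimal estimators are $\mathbb E_{\pi_L}\Theta$ and $\bar\Sigma_L^{-1}$ respectively, where $\bar\Sigma_L=\mathbb E_{\pi_L}\Sigma$.

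Both estimators are orthogonally equivariant functions of $L$. By (8), both are $C$-Lipschitz, with $C$ independent of $\delta$ and $r$. For diagonal $L$, sign changes show that they are diagonal. Exchanging two diagonal entries of $L$ then shows that the corresponding output entries differ by at most $C|L_{ii}-L_{jj}|$.

Each estimator is therefore $f(L)$ for some $f$, depending on $L$, in the class $\mathcal C$ of $C$-Lipschitz maps $\mathbb R\to[\lambda_0,\lambda_1]$. This class is compact for locally uniform convergence.

Independent GOE and Wishart matrices are almost surely asymptotically free and have asymptotically bounded norms (Anderson et al., 2010). So for fixed $f$, both losses converge in probability to their free counterparts. By compactness, the convergence is uniform over $\mathcal C$. The losses are bounded, so the lower limits of $E_p$ and $K_p$ are at least the free minima over $\mathcal C$.

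Testing fixed continuous functions shows that the upper limits are at most $\mathcal E$ and $\mathcal K$. Hence $E_p\to\mathcal E$ and $K_p\to\mathcal K$, and the infima are attained with $1+f_1,f_2\in\mathcal C$.

The free losses are jointly continuous in $(\delta,r,f)$, so $\mathcal E$ and $\mathcal K$ are continuous. Monotonicity in $\delta$ is inherited from $E_p$. Using the posterior mean in the second loss gives $0\le K_p\le CE_p$.

Orthogonality to $1$ and $f_1(\ell)$ follows from minimality. Finally, the estimator $I+f_1(L)+sU$ has limiting risk at least $\mathcal E$ for every real $s$. This gives orthogonality to $rb+\sqrt r\,w$.

**Step 2: The predictive law is nearly Gaussian.** Let $Q_L=\mathbb E_{\pi_L}\mathcal N(0,\Sigma)$ and $G_L=\mathcal N(0,\bar\Sigma_L)$. Round the eigenvalues of $L$ to a grid of width $p^{-1/3}$, obtaining $L'$. By (8),
$$W_2^2(Q_L,Q_{L'})+W_2^2(G_L,G_{L'})\le Cp^{1/3}.$$

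Both $Q_{L'}$ and $G_{L'}$ are invariant under rotations within each eigenspace of $L'$. The length of the projection onto one eigenspace has the same second moment under both laws. Its variance is at most $C$ under both, by the Gaussian Poincaré inequality and (8).

Couple the two laws with the same directions in each eigenspace and with independent vectors of lengths. The expected squared cost is at most $C$ per eigenspace. Counting eigenspaces gives
$$W_2^2(Q_L,G_L)\le C(1+\|L\|_{\rm op})\,p^{1/3}.$$

We pass to the differential entropy $\mathsf h$ by the argument of Polyanskiy & Wu (2016). The density $q$ of $Q_L$ satisfies $|\nabla\log q(x)|\le\lambda_1|x|$. Therefore
$$0\le\mathsf h(G_L)-\mathsf h(Q_L)\le\mathbb E_{Q_L}\log q-\mathbb E_{G_L}\log q\le C\sqrt p\;W_2(Q_L,G_L).$$
Since $\mathbb E\|L\|_{\rm op}$ is bounded, we conclude that
$$I(\Theta;x_{n+1}|U,X)=\tfrac12\mathbb E[\log\det\bar\Sigma_L-\log\det\Sigma]+o(p)=\tfrac p2\big(\mathcal K(\delta,r)+o(1)\big).$$

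**Step 3: Part (b).** The chain rule and dominated convergence give $I(\Theta;X|U)/N'\to J(\delta,r)$. On the other hand,
$$I(\Theta;X|U)=I(\Theta;X)+I(\Theta;U|X)-I(\Theta;U).$$
Apply the vector form of (2) to the last two terms and pass to the limit:
$$J(\delta,r)-J(\delta,0)=\tfrac12\int_0^r\big(\mathcal E(\delta,r')-\mathcal E(0,r')\big)\,dr'.$$
Part (c), proved next, gives $\mathcal E(0,r)=1/a$. This proves (b).

**Step 4: Part (c).** Let $\mathbf C$ be the posterior covariance of $z$, so that $E_p=\mathbb E\,\mathrm{tr}\,\mathbf C/N'$. By (8), Jensen's inequality and $\mathbb E\zeta=1$,
$$\mathcal E\le\mathbb E\frac\zeta{a\zeta+\delta}\le\frac1{a+\delta}.$$

The posterior density is Lipschitz and vanishes on the boundary of its support. Integration by parts gives
$$\mathbb E_{\pi_L}\nabla\mathcal V=0,\qquad\mathrm{Cov}_{\pi_L}(z,\nabla\mathcal V)=I. \tag{9}$$
Since $\vartheta'^2e^{-\vartheta}$ is bounded, $\mathbb E|\nabla\beta|^2=\frac2p\mathbb E\|\vartheta'(\Theta)\|_F^2=O(1)$.

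The vector $\nabla\mathcal V$ is $z/\kappa^2+\nabla\beta$ minus the score of $(U,X)$. Given $z$, this score is centered and has covariance $rI+H$. Thus $\mathbb E|\nabla\mathcal V|^2/N'\to a+\mu_1\delta$. Taking traces in (9) and applying Cauchy–Schwarz gives $\mathcal E\ge1/(a+\mu_1\delta)$.

**Step 5: Part (d).** Put $T_p(r)=1/E_p-a$. The vector form of (2) gives
$$T_p'=\frac{\mathbb E\,\mathrm{tr}\,\mathbf C^2}{N'E_p^2}-1=\frac1{N'E_p^2}\min_{s\in\mathbb R}\mathbb E\|\mathbf C-sI\|_F^2\ \ge0. \tag{10}$$
By (8), $\|\mathbf C\|_{\rm op}\le(a+\frac np\lambda_1^{-2})^{-1}$. With $t=T(\delta,r)$, the first expression in (10) yields
$$\limsup T_p'\le\frac{t-\delta/\lambda_1^2}{a+\delta/\lambda_1^2}.$$

Next, let $F=\nabla\psi-tz+\nabla\beta$. By (9), $I-(a+t)\mathbf C=\mathrm{Cov}(z,F)$. Cauchy–Schwarz, applied to each coordinate of $F$, gives
$$\|I-(a+t)\mathbf C\|_F^2\le\|\mathbf C\|_{\rm op}\,\mathrm{tr}\,\mathrm{Cov}(F).$$
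The contribution of $\nabla\beta$ vanishes after averaging and dividing by $N'$. Applying (8) to each coordinate of the other terms gives
$$\mathrm{tr}\,\mathrm{Cov}(\nabla\psi-tz)\le\mathbb E_{\pi_L}\mathrm{tr}\big[(H-t)^2(a+H)^{-1}\big].$$
Take $s=1/(a+t)=\lim E_p$ in (10). We obtain
$$\limsup T_p'\le\frac1{a+\delta/\lambda_1^2}\;\mathbb E\frac{(\delta/\zeta-t)^2}{a+\delta/\zeta}.$$

The derivatives $T_p'$ are uniformly bounded on compact intervals, since $\mathbf C\preceq I/a$ and $E_p$ is monotone with a positive limit. Integrate in $r$ and use the reverse Fatou lemma. Finally, let $\lambda_1\downarrow\lambda_+$, which is allowed because $T$ does not depend on $\lambda_1$. ∎

### A.2. The proof of Theorem 2.3

The continuous map $t\mapsto T(\delta,\rho(u,t))$ takes values in $[\delta,\mu_1\delta]$, so it has a fixed point. We show that
$$\Lambda\cdot\partial_t\rho<1 \tag{11}$$
at every fixed point. Both factors are continuous. By Lemma 2.2(d), the function $t-T(\delta,\rho(u,t))$ is then strictly increasing near each of its zeros, so it has only one zero.

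Fix a solution, take $V$ and $e_0$ from Lemma 2.1, and put
$$e=(1-u)e_0=\frac t{a+t},\qquad v=(1-u)\,\mathbb EV^2-e^2,\qquad k=\frac t\delta\in[1,\mu_1].$$
By (2), $\partial_t\rho=v/e^2$. With $\chi=1/(k\zeta)$ and $\chi_0=1/(k\lambda_+^2)$, the first bound in $\Lambda$ gives
$$\Lambda\cdot\partial_t\rho\le v\,\Gamma(e,k),\qquad\Gamma(e,k):=\mathbb E\frac{(\chi-1)^2}{(1-e+e\chi)(1-e+e\chi_0)}.$$

**Case (i).** Lemma 2.1 gives
$$v\le\frac{8+11e-13e^2}9\le\min\{1.148,\ 0.8(2-e)\}.$$
The integrand of $\Gamma$ is convex in $e$, so $\Gamma(e,k)\le(1-e)\Gamma(0,k)+e\Gamma(1,k)$, where
$$\Gamma(0,k)=\frac{\mu_2}{k^2}-\frac{2\mu_1}k+1,\qquad\Gamma(1,k)=\lambda_+^2(\mu_1-2k+k^2).$$
Both functions are convex on $[1,\mu_1]$, since $\mu_2\ge\mu_1^2$. It therefore suffices to consider $k=1$ and $k=\mu_1$.

Let $x=\tau(\sigma)-1$. The Stieltjes transform of the semicircle law gives
$$x=\kappa^2(1+x)^2,\qquad\mu_1=(1+x)^2,\qquad\mu_2=\mu_1^2/(1-x)^2.$$
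The number $x$ increases with $\kappa$ and equals $(7-3\sqrt5)/2<0.1459$ at $\kappa=1/3$. Hence, for $\kappa\le1/3$,
$$\begin{aligned}
\Gamma(0,1)&=(\mu_1-1)^2+\mu_1^2\big((1-x)^{-2}-1\big)<0.74, &\Gamma(1,1)&=\lambda_+^2(\mu_1-1)<0.87,\\
\Gamma(0,\mu_1)&=(1-x)^{-2}-1<0.38, &\Gamma(1,\mu_1)&=\lambda_+^2\mu_1(\mu_1-1)<1.15.
\end{aligned}$$
Thus $\Gamma(e,k)\le\max\{0.87,\ 0.77(e+\frac12)\}$. Inequality (11) follows from
$$0.87\cdot1.148<1,\qquad 0.77\cdot0.8\,(e+\tfrac12)(2-e)\le0.616\cdot\tfrac{25}{16}<1.$$

**Case (ii).** Estimate $\sqrt t\,\theta$ by soft thresholding $\sqrt t\,\theta+g$ at level $\lambda$. This gives
$$e\le e_0\le\varepsilon_0(1+\lambda^2)+\mathbb E(|g|-\lambda)_+^2.$$
By choosing $\lambda$ and then $\varepsilon_0$, we can make $e$ smaller than any absolute constant.

Since $V\le\mathbb E[g^2|y]$, we have $\mathbb EV^5\le\mathbb Eg^{10}=945$. Hölder's inequality gives $v\le945^{1/4}e^{3/4}$. For $e\le1/2$,
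$$\Gamma(e,k)\le4+4\,\mathbb E\frac{\chi^2}{1+e\chi}\le4+4e^{-2/3}\,\mathbb E\zeta^{-4/3}.$$
By convexity, $\mathbb E\zeta^{-4/3}=\tau(\sigma^{4/3})^2$ is at most its value at $\kappa=1/2$. That value is finite, because the semicircle density vanishes like a square root. Hence $v\Gamma\le Ce^{1/12}$ with an absolute constant $C$, and (11) holds when $\varepsilon_0$ is small enough.

**Case (iii).** The posterior of $\sqrt t\,\theta$ is $1$-strongly log-concave, so $V\le1$. It follows that $\partial_t\rho\le(1-e)/e=a/t$. The second bound in $\Lambda$ gives $\Lambda<t/a$, which proves (11). ∎

### A.3. The proof of Lemma 3.1

Let $\xi^1_{ij},\xi^2_{ij},\xi^3_{ij}$ be independent standard Gaussians indexed by unordered pairs. Let $\Xi_c$ have zero diagonal and entries $\xi^c_{ij}/\sqrt p$. Realize $\theta_{ij}$ as an odd nondecreasing function of $\xi^1_{ij}$. Realize $\omega_{ij}$ as the indicator that $\xi^2_{ij}$ lies in a symmetric interval.

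Complete $\Xi_3$ to a GOE matrix by adding a diagonal, which has norm zero in $\|\cdot\|$. By orthogonal invariance, we can give this matrix and $M$ the same eigenvectors, with both spectra in increasing order. Let $m_\delta$ be the monotone map from the semicircle law to the free Poisson law. Convergence of the two spectral distributions gives
$$\|M-\varphi(\Xi_3)\|=\|m_\delta-\varphi\|_{L^2(\text{semicircle})}\qquad\text{for Lipschitz }\varphi. \tag{12}$$

**Step 1: Diagrams.** A *diagram* $\alpha$ is a finite loopless multigraph with edges colored by $\{1,2,3\}$ and with two terminals $\alpha^-,\alpha^+$, possibly equal. Only terminals may be isolated. If the terminals differ, they are exactly the vertices of odd degree. Otherwise all degrees are even. In both cases, the terminals lie in one component.

With $|\alpha|$ the number of vertices, define
$$D_\alpha(i,j)=p^{-(|\alpha|-1)/2}\sum_\phi\ {:}\!\prod_{f\in E(\alpha)}\xi^{\,\mathrm{color}(f)}_{\phi(f)}{:}\ .$$
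The sum is over injective labelings $\phi$ by $\{1,\dots,p\}$ with $\phi(\alpha^-)=i$ and $\phi(\alpha^+)=j$. The colons denote the Wick product, which replaces each power by the corresponding Hermite polynomial. The one-vertex diagram gives $I$.

By Hermite orthogonality, nonisomorphic diagrams are orthogonal for $p^{-1}\mathbb E\,\mathrm{tr}(D_\alpha D_\beta^T)$. Each squared norm has a finite positive limit.

We define two classes recursively.

- A *block* is an edge, or a parallel composition of an odd number, at least three, of strands.
- A *strand* is an edge, or a series composition of at least two blocks.

By induction, every vertex of a block or strand lies on a simple path between the terminals. Consequently, a block stays connected when any one vertex is deleted, whereas a series composition is disconnected by deleting a junction. The interior of a strand that is not an edge is connected, and each edge of such a strand meets its interior.

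Let $\mathcal F$ be the closure of the symmetric linear combinations of $\Xi_1$, $\Xi_2$ and the blocks that are not edges. Let $\mathcal G$ be the closure of the symmetric linear combinations of $\Xi_3$ and the strands that are not edges. These spaces are orthogonal to each other and to $I$.

**Step 2: Matrix products.** Expand $D_\alpha D_\beta$ according to which vertices of $\alpha$ and $\beta$ share a label. Let $\mathcal S$ be the set of shared vertices; it includes the junction $\alpha^+=\beta^-$. Wick's product formula then sums over partial matchings between coinciding edges of equal color, and deletes the matched edges.

The new terminals are $\alpha^-$ and $\beta^+$. Let $\mathcal Z\subseteq\mathcal S$ be the set of other vertices left isolated. Removing them leaves a diagram $\gamma$ with $|\gamma|=|\alpha|+|\beta|-|\mathcal S|-|\mathcal Z|$. Summing over their labels gives the term
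$$(1+o(1))\,p^{(|\mathcal Z|-|\mathcal S|+1)/2}\,D_\gamma. \tag{13}$$

All edges at $\mathcal Z$ are matched, so all neighbors of $\mathcal Z$ in $\alpha$ or $\beta$ are shared. If the junction is in $\mathcal Z$, follow a path in $\alpha$ from it to $\alpha^-\notin\mathcal Z$. The first vertex outside $\mathcal Z$ is shared. Thus $|\mathcal S\setminus\mathcal Z|\ge1$ in all cases, and the exponent in (13) is nonpositive.

It follows that finite combinations of diagrams with convergent coefficients form an algebra. Those with vanishing coefficients form an ideal, and we write $\equiv$ for equality modulo this ideal.

Now let $\alpha$ be a block, and let $\beta=\beta_1\cdots\beta_l$ be a series composition of $l\ge1$ blocks. The surviving terms have $\mathcal S\setminus\mathcal Z=\{x\}$. If $\mathcal Z$ is empty, the term is the series composition $\alpha\beta$.

Otherwise, $\mathcal Z$ is a union of components of $\alpha-x$, and also of $\beta-x$. Since $\alpha-x$ is connected and $\alpha^-\notin\mathcal Z$, we have $x=\alpha^-$, and all of $\alpha$ is matched. In $\beta$, the set $\mathcal Z$ contains $\beta^-$ but not $\beta^+$. Hence $\mathcal Z\cup\{x\}$ is an initial segment $\beta_1\cdots\beta_j$. This segment is isomorphic to the reversal of the block $\alpha$, so $j=1$.

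Conversely, each such isomorphism contributes $D_{\beta_2\cdots\beta_l}$, which is $I$ when $l=1$. Taking traces with $l=1$ identifies their number. Therefore
$$D_\alpha D_{\beta_1\cdots\beta_l}\equiv D_{\alpha\beta_1\cdots\beta_l}+\Big(\lim_p p^{-1}\mathbb E\,\mathrm{tr}(D_\alpha D_{\beta_1})\Big)D_{\beta_2\cdots\beta_l}. \tag{14}$$

This is the action of creation plus annihilation on the full Fock space. Hence symmetric combinations of blocks have the limiting moments of a semicircular family (Nica & Speicher, 2006). Moreover, every polynomial in them is, modulo the ideal, an affine function of them plus a combination of strands that are not edges.

**Step 3: Entrywise products.** For graphs with distinct terminals, drop the parity requirement and put $d_\alpha=\sqrt p\,D_\alpha(1,2)$. Expand $d_\alpha d_\beta$ as above, now with $\mathcal S$ the set of shared interior vertices. The coefficient of each term is $(1+o(1))\,p^{(|\mathcal Z|-|\mathcal S|)/2}$. Again we obtain an algebra with an ideal of negligible elements, and the surviving terms are those with $\mathcal Z=\mathcal S$.

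Let $\alpha$ be a strand, and let $\beta$ be a parallel composition of strands $\beta_1,\dots,\beta_l$. If $\alpha$ is an edge, it is either kept or matched to an edge $\beta_j$ of the same color. Otherwise its interior is connected. Then either nothing is shared, or $\alpha$ is matched isomorphically to one $\beta_j$. Thus
$$d_\alpha d_\beta\equiv d_{\alpha\parallel\beta}+\sum_j\Big(\lim_p\mathbb E\,d_\alpha d_{\beta_j}\Big)\,d_{\beta\setminus\beta_j}. \tag{15}$$

This is the recursion for Gaussian Wick products. Hence the rescaled entries of orthonormal combinations of strands converge in moments to independent standard Gaussians. A Hermite product of odd total degree at least three in these entries is, modulo the ideal, a combination of blocks that are not edges.

**Step 4: Part (b).** First suppose that $G$ is a finite combination of diagrams, and apply Step 3 to $\Xi_1,\Xi_2,G$. As a function of $(\xi^1,\xi^2,g)$, $h$ is odd and continuous almost everywhere, and $h^2\le C(\theta^2+g^2)$.

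By weak convergence and uniform integrability, truncating the Hermite expansion of $h$ changes the matrix by exactly the Gaussian $L^2$ norm of the remainder. Only odd degrees occur. The terms of degree one are $\mathbb E[hg]\,G$ and multiples of $\Xi_1,\Xi_2$. All other terms lie in $\mathcal F$.

This proves (b) for finite combinations. The general case follows by approximation, since $h$ is Lipschitz in $g$. Taking $h=\theta$ gives $B\in\mathcal F$, and $\Xi_2$ is a unit element orthogonal to $B$.

**Step 5: Part (a).** Let $A_1,A_2\in\mathcal F$ be orthonormal finite combinations of diagrams, and let $s_1,s_2,s_3$ be free standard semicircular elements. By Step 2, the substitution $(s_1,s_2,s_3)\mapsto(A_1,A_2,\Xi_3)$ is an isometry on self-adjoint polynomials with real coefficients. It extends to an isometry $\iota$ from their $L^2$ closure into $\mathrm{span}\{I,A_1,A_2\}\oplus\mathcal G$.

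We claim that $\iota(f(x))=f(\iota x)$ for Lipschitz $f$. If $x$ is a polynomial, the expected spectral distribution of $\iota x$ converges in moments to the compactly supported law of $x$. Approximating $f$ by polynomials in $L^2$ of that law proves the claim. For general $x$, both sides are Lipschitz in $x$, so the claim extends by continuity. By (12), it follows that $M=\iota(m_\delta(s_3))$. In particular, clipping $M$ at a large constant does not change its class.

The matrix $S=\Sigma^{1/2}M\Sigma^{1/2}$ can now be formed from $B$ and $M$ by linear combinations and Lipschitz spectral functions. Indeed, $\Sigma^{1/2}$ is a bounded Lipschitz function of $B$, and squaring is Lipschitz on bounded spectra. With $A\circ A'=(A+A')^2-A^2-A'^2$, we have
$$2AA'A=A\circ(A\circ A')-A^2\circ A'.$$
So $f(L)$ and $\varphi(B)$ are fixed compositions of such operations, applied to $(B/\kappa,W,M)$.

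If we replace $(B/\kappa,W)$ by $(A_1,A_2)$ in these compositions, the assertions of (a) follow from the properties of $\iota$. Choose orthonormal pairs $(A_1,A_2)$ converging to $(B/\kappa,W)$. The compositions are Lipschitz for $\|\cdot\|$ and $\mathcal G$ is closed, so the assertions pass to the limit. ∎
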